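# The Range of Validity of the Normal Model for the Empirical Cepstrum of a Gaussian Signal

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cepstrum estimators are commonly analyzed as if the empirical cepstral coefficients were independent normal variables. This paper determines when that model is accurate in total variation, for $2n$ observations of a short-memory stationary Gaussian signal with positive spectrum. For an arbitrary deterministic set of quefrencies, the distance to the model is asymptotically an explicit function of the numbers of additive triples and quadruples in the set. In particular, the model is valid for the first $m$ coefficients if and only if $m=o(n^{1/2})$, and valid sets of size $m$ exist if and only if $m=o(n^{3/4})$. If the whole cepstrum is hard thresholded at $\sqrt{\beta\ln n}$ standard deviations, the distance tends to zero when $\beta>2/3$ and to one when $\beta<2/3$. The results for deterministic sets follow from a dimension-free central limit theorem. It gives a necessary and sufficient condition for a projection of an iid vector to be close to normal, when the coordinates have a sufficiently regular density, a Poincaré inequality and a nonzero fourth cumulant.**

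***Index Terms*—Additive energy, cepstrum, high-dimensional central limit theorem, thresholding, total variation.**

## I. Introduction

The cepstrum was introduced in [2] for the detection of echoes, and it is now a standard tool in spectral estimation and speech processing. Much of its statistical theory rests on a single normal approximation. The aim of this paper is to find out how far that approximation extends.

Let $y_0,\ldots,y_{2n-1}$ be observations of a real, zero-mean, stationary signal with autocovariances $v_k$ and spectrum $\Phi(\omega)=\sum_k v_ke^{-\mathrm ik\omega}$. Put $\omega_j=\pi j/n$ and $\Phi_j=\Phi(\omega_j)$, and let $\hat\Phi_j=(2n)^{-1}|\sum_t y_te^{-\mathrm i\omega_jt}|^2$ be the periodogram. For $k=0,\ldots,n$, the cepstrum and the empirical cepstrum are

$$c_k=\frac1{2n}\sum_{j=0}^{2n-1}\ln(\Phi_j)e^{\mathrm i\omega_kj},\qquad \hat c_k=\frac1{2n}\sum_{j=0}^{2n-1}\{\ln(\hat\Phi_j)+\gamma\}e^{\mathrm i\omega_kj},$$

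where $\gamma$ is Euler's constant. The *normal model* states that

$$\hat c_k\sim N(c_k,s_k^2)\ \text{ independently},\qquad s_k^2=\begin{cases}\pi^2/(6n),&k=0,n,\\ \pi^2/(12n),&\text{otherwise.}\end{cases}\tag{1}$$

Stoica and Sandgren [15] base cepstrum thresholding on (1). Lai, Lee, Wong and Yao [11] take (1) to be exact when they prove the optimality of their smoothing procedure.

The classical justifications of (1) concern a fixed number of coefficients or their second moments [8], [12]. Data-driven procedures, however, are nonlinear functions of a growing number of coefficients. To transfer every probability statement about such a procedure from (1) to the data, one needs an approximation in total variation. For short-memory Gaussian signals with positive spectrum, we obtain the asymptotic total variation error for every deterministic set of coefficients. We also find the critical level above which the entire thresholded cepstrum follows the model.

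The underlying question is when an $m$-dimensional projection of $n$ independent variables is nearly normal. The closest earlier result known to us is the entropic central limit theorem of Bubeck and Ganguly [4]. Its bound is of order at least $m^2/n$. It can be used to show that $m=o(n^{1/2})$ suffices for a cosine transform of iid variables, but it gives nothing beyond that range. Theorem 3 below gives a necessary and sufficient condition, together with the limiting distance.

Analogous phenomena are known for Wishart matrices. An error function describes their transition to normality [14], and subgraph counts govern the normality of subsets of their entries [3]. The nearest results for thresholding concern extremes of Fourier coefficients [7] and probabilities of rectangles [5]. These do not cover arbitrary functions of polynomially many surviving coefficients.

Section II sets up the criterion, and Section III gives the results for the cepstrum. Section IV presents the general limit theorem, and Section V concludes. All proofs are in the appendices.

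## II. Proposed Criterion

### A. Validity in Total Variation

For a function $f$ of $\hat{\mathbf c}=(\hat c_0,\ldots,\hat c_n)^T$, let $d(f(\hat{\mathbf c}))$ be the total variation distance between its true law and its law under (1). This is the largest error that (1) makes in the probability of an event determined by $f(\hat{\mathbf c})$.

We call the model *valid* for $f(\hat{\mathbf c})$ if this distance tends to zero as $n\to\infty$. In that case, limit laws, coverage probabilities and bounded risks computed under (1) are asymptotically correct for every procedure based on $f(\hat{\mathbf c})$.

The signal is fixed, and we assume:

(A) $\{y_t\}$ is Gaussian, $\Phi>0$ everywhere, and $\sum_k|k|^{1/2}|v_k|<\infty$.

This covers all Gaussian ARMA signals without poles or zeros on the unit circle.

### B. Reduction to Independent Ordinates

Let $Z_0,\ldots,Z_n$ be independent, with $Z_0,Z_n\sim\chi_1^2$ and the others standard exponential. Put $w_0=w_n=2^{-1/2}$ and $w_j=1$ otherwise, and define

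$$\xi_j=\frac{\sqrt6}{\pi}w_j(\ln Z_j+\gamma),\qquad U_{kj}=\sqrt{\frac2n}\,w_kw_j\cos\frac{\pi jk}{n}.$$

The matrix $\mathbf U$ is the orthogonal discrete cosine transform. The following lemma is in the spirit of the circulant approximations in [6] and [10]. It is proved in Appendix A.

*Lemma 1:* Under (A), the total variation distance between the laws of $\{(\hat c_k-c_k)/s_k\}_{k=0}^n$ and $\mathbf X=\mathbf U\boldsymbol\xi$ tends to zero.

For $0<j<n$, the variable $\xi_j$ has mean zero, variance one, and third and fourth cumulants

$$\kappa_3=-12\sqrt6\,\zeta(3)/\pi^3,\qquad \kappa_4=12/5.\tag{2}$$

Each $\xi_j$ is an affine function of the logarithm of a gamma variable. Its density $p$ is therefore log-concave, and every ratio $p^{(a)}/p$ is a polynomial in $Z_j$.

### C. An Additive Index

Joint cumulants of the $X_k$ are largest when their indices, taken with suitable signs, add up to zero. Given weights $\rho_0,\ldots,\rho_n\in[0,1]$, extend them to the integers modulo $2n$ by $\rho_{-k}=\rho_k$. Define

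$$N_r(\rho)=\sum_{k_1+\cdots+k_r\equiv0\ (\mathrm{mod}\ 2n)}\rho_{k_1}\cdots\rho_{k_r}$$

and

$$\Lambda^2(\rho)=\frac{36\zeta(3)^2}{\pi^6}\,\frac{N_3(\rho)}{n}+\frac{3}{100}\,\frac{N_4(\rho)}{n^2}.\tag{3}$$

When $\rho$ is the indicator $1_A$ of a set $A$, the number $N_r$ counts the zero-sum $r$-tuples in $A\cup(-A)$. In particular, $N_4$ is the additive energy of that set. Expressing $N_4$ through the real-valued Fourier transform of $\rho$ gives

$$N_4(\rho)\ge\frac1{2n}\Big(\sum_k\rho_k\Big)^4.\tag{4}$$

## III. Range of Validity of the Normal Model

### A. Deterministic Sets of Coefficients

Write $\hat{\mathbf c}_A=(\hat c_k)_{k\in A}$. The next two results are proved in Appendix C.

*Theorem 1:* Under (A),

$$\max_{A\subseteq\{0,\ldots,n\}}\left|d(\hat{\mathbf c}_A)-\operatorname{erf}\Big\{\frac{\Lambda(1_A)}{\sqrt8}\Big\}\right|\longrightarrow0.$$

In particular, the model is valid for $\hat{\mathbf c}_A$ if and only if $N_3(1_A)=o(n)$ and $N_4(1_A)=o(n^2)$.

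The limit does not involve the spectrum. It does depend on the position of the coefficients, as well as on their number.

*Corollary 1:* Under (A), the following hold.

1. The model is valid whenever $|A|=o(n^{1/2})$. If $A=\{1,\ldots,m\}$ and $m/\sqrt n\to x\in[0,\infty]$, then
$$d(\hat{\mathbf c}_A)\to\operatorname{erf}\big\{\sqrt{27/2}\,\zeta(3)\,x/\pi^3\big\}\approx\operatorname{erf}(0.1424\,x).$$
2. For a block of $m$ consecutive indices inside $(n/3,2n/3)$, the model is valid if and only if $m=o(n^{2/3})$.
3. Valid sets of size $m$ exist if and only if $m=o(n^{3/4})$. If $|A|/n^{3/4}\to\infty$, then $d(\hat{\mathbf c}_A)\to1$. In particular, $d(\hat{\mathbf c})\to1$.

### B. Thresholding

A thresholding method inspects all $n+1$ coefficients, and their joint law is asymptotically singular to (1). Its output can nevertheless follow the model. For deterministic levels $\lambda_k\in[0,\infty]$, let

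$$\tilde c_k=\hat c_k\,1\{|\hat c_k|>\lambda_ks_k\}.$$

A level of $0$ keeps a coefficient, and a level of $\infty$ discards it. Put

$$\theta_k=c_k/s_k,\qquad \mu_k=(\lambda_k-|\theta_k|)_+,\qquad \rho_k=\exp(-\mu_k^2/2).\tag{5}$$

The weight $\rho_k$ is a proxy for the probability that coefficient $k$ survives.

*Theorem 2:* Assume (A).

(a) If the weights (5) satisfy $\Lambda(\rho)=O(n^{-\varepsilon})$ for some $\varepsilon>0$, then $d(\tilde{\mathbf c})\to0$.

(b) If $\lambda_k=\sqrt{\beta\ln n}$ for all $k$, with $\beta\ge0$ fixed, then

$$d(\tilde{\mathbf c})\longrightarrow\begin{cases}0,&\beta>2/3,\\ 1,&\beta<2/3.\end{cases}$$

The proof is given in Appendix D. The universal threshold has $\beta=2$, so it lies well inside the valid range. The model remains valid when $n^{2/3-\varepsilon}$ pure noise coefficients survive. In the valid range it also applies to any further processing of $\tilde{\mathbf c}$, such as soft thresholding, smoothing, or choosing a higher threshold from the survivors.

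## IV. A Dimension-Free Central Limit Theorem

Let $p$ be a density with mean zero, variance one, and third and fourth cumulants $\kappa_3$ and $\kappa_4$. We assume:

(B1) $p$ is positive and smooth, and $\int(1+x^2)(p^{(a)})^2/p<\infty$ for $1\le a\le5$.

(B2) $p$ satisfies a Poincaré inequality, $\operatorname{Var}_p(g)\le C_P\int(g')^2p$ for all smooth $g$.

(B3) $\kappa_4\neq0$.

Every log-concave density satisfies (B2) [1]. Hence the density of $\xi_1$ satisfies all three conditions.

For an orthogonal projection matrix $\mathbf P$, define

$$\sigma^2(\mathbf P)=\frac{\kappa_3^2}{6}\sum_{j,k}P_{jk}^3+\frac{\kappa_4^2}{24}\sum_{j,k}P_{jk}^4,\qquad \delta(\mathbf P)=\max_jP_{jj}.$$

Let $\Delta(\mathbf P)$ be the total variation distance between the projection by $\mathbf P$ of a vector with iid coordinates of density $p$ and that of a standard normal vector.

*Theorem 3:* Under (B1)–(B3), there are constants $c,C>0$, depending only on $p$, such that

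$$c\min\{\sigma^2(\mathbf P),1\}\le\Delta(\mathbf P)\le C\sigma(\mathbf P)\tag{6}$$

for projections of every size and rank. Moreover, along any sequence with $\delta(\mathbf P)\to0$,

$$\Delta(\mathbf P)-\operatorname{erf}\{\sigma(\mathbf P)/\sqrt8\}\longrightarrow0.\tag{7}$$

The proof is in Appendix B. It uses a continuous form of Lindeberg's replacement method, with repeated integration by parts as in the higher-order Stein kernels of [9]. The main additional step is to project each derivative onto the range of $\mathbf P$ and then let it act on the product density. Terms involving different sets of coordinates are then orthogonal, so no factor of the dimension appears.

Theorem 3 also settles the question for fixed linear smoothers.

*Corollary 2:* Assume (A). Let $\mathbf S$ be any deterministic matrix with $n+1$ columns, and let $\mathbf P$ project onto the row space of $\mathbf S\operatorname{diag}(s_0,\ldots,s_n)\mathbf U$. The model is valid for $\mathbf S\hat{\mathbf c}$ if and only if $\sigma(\mathbf P)\to0$, with the cumulants given by (2).

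## V. Concluding Remarks

Under (A), the normal model fails as a description of the whole empirical cepstrum. It is asymptotically exact for sets of coefficients with few additive relations, and for the cepstrum thresholded at $\sqrt{\beta\ln n}$ standard deviations with $\beta>2/3$. In these ranges, probability statements proved under (1) hold asymptotically for the observed signal.

Failure in total variation means that some conclusion drawn from (1) is wrong. It does not refute any particular one, such as the asymptotic optimality in [11]. The critical case $\beta=2/3$ and the extension to non-Gaussian signals are not treated here.

## Appendix A
## Proof of Lemma 1: Reduction to Independent Ordinates

Throughout the appendices, $C$ is a constant that may change from line to line. For arrays, $\|\cdot\|$ is the Euclidean norm of all entries.

Let $\boldsymbol\Pi$ be the cyclic shift of order $2n$, and let $\mathbf J_k$ be the noncyclic shift by $k$. The data have covariance $\boldsymbol\Gamma=\sum_kv_k\mathbf J_k$. The circulant matrix $\boldsymbol\Omega=\sum_kv_k\boldsymbol\Pi^k$ has eigenvalues $\Phi_j$. The vector $\boldsymbol\Omega^{-1/2}\mathbf y$ therefore has periodogram $\hat\Phi_j/\Phi_j$. Its covariance is $\mathbf I+\mathbf M$, where

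$$\mathbf M=\boldsymbol\Omega^{-1/2}(\boldsymbol\Gamma-\boldsymbol\Omega)\boldsymbol\Omega^{-1/2}.$$

The eigenvalues of $\mathbf I+\mathbf M$ lie in $[1/b,b]$, with $b=\max\Phi/\min\Phi$.

By the Wiener–Lévy theorem, $\boldsymbol\Omega^{-1/2}=\sum_lg_l\boldsymbol\Pi^l$ for a fixed summable sequence $g$. Also, $\|\mathbf J_k-\boldsymbol\Pi^k\|\le|k|^{1/2}$, and the nonzero entries of this difference have both indices within cyclic distance $|k|$ of $0$.

Given $\varepsilon>0$, truncating these series yields an integer $K$, independent of $n$, such that $\|\mathbf M-\mathbf M_K\|\le\varepsilon$. Here $\mathbf M_K$ retains the entries of $\mathbf M$ with both indices within cyclic distance $K$ of $0$. The eigenvalues of $\mathbf I+\mathbf M_K$ also lie in $[1/b,b]$. By the Gaussian relative entropy formula and Pinsker's inequality, replacing $\mathbf M$ with $\mathbf M_K$ costs at most $C\varepsilon$ in total variation.

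The likelihood ratio $L$ of $N(\mathbf 0,\mathbf I+\mathbf M_K)$ to $N(\mathbf 0,\mathbf I)$ depends on $2K+1$ coordinates. Its moment of order $1+1/b$ is bounded in $n$. Both the periodogram and $N(\mathbf 0,\mathbf I)$ are invariant under cyclic shifts. In computing the law of the periodogram, we may thus replace $L$ by the average of $\lfloor2n/(2K+1)\rfloor$ shifted copies that involve disjoint coordinates.

These copies are iid with mean one and are uniformly integrable, so their average tends to one in $L^1$. Hence $(\hat\Phi_j/\Phi_j)_{j=0}^n$ is within $C\varepsilon+o(1)$ of the periodogram of white Gaussian noise, which has the law of $(Z_j)_{j=0}^n$. Substituting in the definition of $\hat c_k$ proves the lemma. ∎

## Appendix B
## Proof of Theorem 3: Normality of Projections

### A. Preliminaries

*Lemma 2:* Let $x_1,x_2,\ldots$ be independent. For each $r$-tuple $\mathbf i$ of indices, let $f_{\mathbf i}$ be a product of mean-zero functions, one for each distinct coordinate occurring in $\mathbf i$. If $\|f_{\mathbf i}\|_{L^2}\le K$ for all $\mathbf i$, then every finite array $T$ satisfies

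$$\Big\|\sum_{\mathbf i}T_{\mathbf i}f_{\mathbf i}\Big\|_{L^2}\le r^{r/2}K\|T\|.$$

*Proof:* Terms with different sets of coordinates are orthogonal, and at most $r^r$ tuples share the same set. ∎

Let $\phi$ be the standard normal density, and put

$$p_t=tp+(1-t)\phi,\qquad \pi_t(\mathbf x)=\prod_jp_t(x_j),\qquad m_t=\min(t,1-t).$$

Write $E_t$ for expectation under $\pi_t$. By convexity of $(u,v)\mapsto u^2/v$, the integrals in (B1) are bounded for $p_t$, uniformly in $t$.

Let $q=p+\phi$ and $\mathcal H=L^2(dx/q)$. The density $q/2$ satisfies a Poincaré inequality, because $p$ and $\phi$ do and

$$(E_pg-E_\phi g)^2\int\min(p,\phi)\le2\operatorname{Var}_p(g)+2\operatorname{Var}_\phi(g).$$

In particular, $q$ has moments of all orders, and so does every element of $\mathcal H$.

Suppose that $g\in\mathcal H$ has integral zero, and let $G(x)=\int_{-\infty}^xg$. For smooth $h$ with compactly supported derivative,

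$$\Big|\int Gh'\Big|=\Big|\int gh\Big|\le C\|g\|_{\mathcal H}\Big\{\int(h')^2q\Big\}^{1/2}.$$

By duality, and since $p_t\ge m_tq$,

$$\|G\|_{\mathcal H}\le C\|g\|_{\mathcal H},\qquad \|G/p_t\|_{L^2(p_t)}\le m_t^{-1/2}\|G\|_{\mathcal H}.\tag{8}$$

Write $\sigma=\sigma(\mathbf P)$ and $\delta=\delta(\mathbf P)\le1$. Let $\mathbf u_j$ be the $j$th column of $\mathbf P$, and put $T_r=\sum_j\mathbf u_j^{\otimes r}$. Then $\|T_r\|^2=\sum_{j,k}P_{jk}^r$. By (B3) and $|P_{jk}|\le\delta$,

$$|\kappa_3|\,\|T_3\|+\|T_4\|\le C\sigma,\qquad \|T_5\|^2+\sum_jP_{jj}^5\le C\delta\sigma^2.\tag{9}$$

The Gram matrix of the vectors $\mathbf u_j\otimes\mathbf u_j$ is $(P_{jk}^2)$. Its row sums are $P_{jj}$, so its operator norm is at most $\delta$. The entries of $T_r$ whose first two indices equal $j$ are obtained by pairing $T_r$ with $\mathbf u_j\otimes\mathbf u_j$. By symmetry, for $r=3,4$,

$$\sum_{\mathbf i\text{ with a repeated index}}(T_r)_{\mathbf i}^2\le C\delta\|T_r\|^2.\tag{10}$$

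### B. The Upper Bound

Choose $b_t$ so that

$$p-\phi+\frac{\kappa_3}{6}p_t^{(3)}-\frac{\kappa_4}{24}p_t^{(4)}-b_tp_t^{(5)}$$

has fifth moment zero. The number $b_t$ is bounded, and the moments of orders $0$ to $4$ vanish by direct calculation. Applying (8) five times, we can write this function as $R_t^{(5)}$. The functions $R_t^{(a)}$, $0\le a\le5$, have integral zero and are bounded in $\mathcal H$.

Let $F$ be a smooth function of $\mathbf{Px}$ with bounded derivatives and $|F|\le1$. Put $D_j=\sum_kP_{jk}\partial_k$. Then $\partial_j^rF=D_j^rF$. Integrating by parts in both directions shows that $\partial_j$ may be replaced by $D_j$ in any expression that is integrated against $F$. Hence

$$\frac{d}{dt}E_tF=\int F\Big[\sum_j\Big\{-\frac{\kappa_3}{6}D_j^3+\frac{\kappa_4}{24}D_j^4\Big\}\pi_t+b_t\sum_jD_j^5\pi_t+\sum_jD_j^5\Big\{\frac{R_t(x_j)}{p_t(x_j)}\pi_t\Big\}\Big]d\mathbf x.\tag{11}$$

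Divide the bracket by $\pi_t$ and expand each $D_j$. Every resulting term is a product of mean-zero factors $p_t^{(a)}/p_t$ with $a\ge1$, and at most one mean-zero factor $R_t^{(a)}/p_t$.

The coefficient array of $\sum_jD_j^r$ is $T_r$. In the last sum the coefficients are $P_{ji_1}\cdots P_{ji_5}$, indexed by $(j,i_1,\ldots,i_5)$, and their squares add up to $\sum_jP_{jj}^5$. By Lemma 2 and (9), the first sum has $L^2(\pi_t)$ norm at most $C\sigma$. The other two have norm at most $C\sigma(\delta/m_t)^{1/2}$.

Since $m_t^{-1/2}$ is integrable, $|E_1F-E_0F|\le C\sigma$. Smooth test functions determine total variation, so the upper bound in (6) follows.

### C. The Lower Bound

Define

$$W=\frac1{\pi_0}\sum_j\Big\{-\frac{\kappa_3}{6}D_j^3+\frac{\kappa_4}{24}D_j^4\Big\}\pi_0=\sum_{r=3}^4\frac{\kappa_r}{r!}\sum_{\mathbf i}(T_r)_{\mathbf i}H_{\mathbf i}(\mathbf x).$$

Here $H_{\mathbf i}=\prod_jH_{a_j}(x_j)$, where $H_a$ is the monic Hermite polynomial and $a_j$ is the multiplicity of $j$ in $\mathbf i$. The first expression shows that $W$ is a function of $\mathbf{Px}$. For a function $g$ on the line, put

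$$M(g)=\sum_{r=3}^4\frac{\kappa_r}{r!}\sum_{\mathbf i\text{ distinct}}(T_r)_{\mathbf i}\,g(x_{i_1})\cdots g(x_{i_r}).$$

Under $p_t$, the polynomials $H_1,H_2,H_3,H_4$ have means $0,0,t\kappa_3,t\kappa_4$. Center every Hermite factor in $W$. This separates off a constant and a linear term. Since $\sum_j(T_r)_{j\cdots j}=\|T_r\|^2$, the constant is $t\sigma^2$. The linear term is

$$\frac{t\kappa_3\kappa_4}{6}\sum_kx_k\sum_{j\ne k}(T_4)_{jjjk}.$$

We have $\sum_j(T_4)_{jjjk}=\sum_lP_{kl}(T_3)_{lll}$. So, by (9) and (10), the linear term has norm at most $C\sigma\sqrt\delta$. By Lemma 2, the same bound holds for the sum of the centered terms with a repeated index. Writing $\mathrm{id}(x)=x$, we obtain

$$\|W-t\sigma^2-M(\mathrm{id})\|_{L^2(\pi_t)}\le C\sigma\sqrt\delta,\qquad E_tW=t\sigma^2,\qquad \operatorname{Var}_t(W)\le C\sigma^2.\tag{12}$$

Apply the Cauchy–Schwarz inequality to the difference of the two laws of $W$. This gives

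$$\sigma^2=E_1W-E_0W\le\{2\Delta(\mathbf P)\}^{1/2}(E_0W^2+E_1W^2)^{1/2}\le C\Delta(\mathbf P)^{1/2}(\sigma+\sigma^2),$$

which proves the lower bound in (6). Chebyshev's inequality for the event $\{W>\sigma^2/2\}$ also gives $\Delta(\mathbf P)\ge1-C/\sigma^2$. Thus (7) holds when $\sigma\to\infty$.

### D. The Limiting Distance

Let $\ell=-p_t'/p_t$. By (10) and Lemma 2, we may drop the repeated indices from the first sum in (11), so that

$$\frac d{dt}E_tF=E_t\{FM(\ell)\}+O\{\sigma(\delta/m_t)^{1/2}\}.\tag{13}$$

We next show that $\ell$ may be replaced by $\mathrm{id}$. Put $\psi=\ell-\mathrm{id}$. The function $\psi p_t=-p_t'-xp_t$ has integral zero and first moment zero. By (8), it equals $G'$, where $G$ is bounded in $\mathcal H$ and has integral zero.

By telescoping and symmetry, $\{M(\ell)-M(\mathrm{id})\}\pi_t$ is a sum of seven expressions of the form

$$\frac{\kappa_r}{r!}\sum_{\mathbf i\text{ distinct}}(T_r)_{\mathbf i}\,\partial_{i_1}\Big\{\frac{G(x_{i_1})}{p_t(x_{i_1})}\,g_2(x_{i_2})\cdots g_r(x_{i_r})\,\pi_t\Big\},\qquad g_l\in\{\ell,\mathrm{id}\}.$$

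Against $F$, replace $\partial_{i_1}$ by $\sum_kP_{i_1k}\partial_k$, and then divide by $\pi_t$. The term indexed by $(\mathbf i,k)$ is a product of factors taken from

$$G/p_t,\qquad \psi,\qquad g_l,\qquad (g_lp_t)'/p_t,\qquad p_t'/p_t.$$

All of them have mean zero. By (B1) and (8), the product has norm at most $Cm_t^{-1/2}$. The squares of the coefficients $(T_r)_{\mathbf i}P_{i_1k}$ add up to at most $\delta\|T_r\|^2$. Lemma 2, (12) and (13) now yield

$$\Big|\frac d{dt}E_tF-E_t\{F(W-t\sigma^2)\}\Big|\le C\sigma(\delta/m_t)^{1/2}\sup|F|.\tag{14}$$

Both terms on the left are integrals of $F$ against finite signed measures. Hence (14) extends to all bounded measurable functions of $\mathbf{Px}$.

It remains to prove (7) when $\delta\to0$ and $\sigma$ is bounded. By (12), we may pass to a subsequence along which $\sigma\to\sigma_0$ and, under $\pi_0$, $W$ converges in law to some $W_\infty$.

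Let $h_K$ be continuous with $1_{[-K,K]}\le h_K\le1_{[-K-1,K+1]}$, and fix $u\in[0,1]$. By (14), the derivative in $t$ of

$$E_t\big[Fh_K(W)\exp\{(u-t)W-(u^2-t^2)\sigma^2/2\}\big]$$

is bounded by $C_K(\delta/m_t)^{1/2}$. Integrating over $[0,u]$ gives, uniformly in $|F|\le1$,

$$E_u\{Fh_K(W)\}=E_0\{Fh_K(W)e^{uW-u^2\sigma^2/2}\}+o(1).\tag{15}$$

Take $F=1$, pass to the limit, and then let $K\to\infty$ using (12). This shows that $Ee^{uW_\infty}=e^{u^2\sigma_0^2/2}$ on $[0,1]$. By analytic continuation, $W_\infty\sim N(0,\sigma_0^2)$.

Finally, put $u=1$ in (15) and take the supremum over $F$. Passing to the same two limits gives

$$\Delta(\mathbf P)\to\tfrac12E\big|e^{W_\infty-\sigma_0^2/2}-1\big|=\operatorname{erf}(\sigma_0/\sqrt8).\qquad∎$$

## Appendix C
## Proof of Theorem 1 and the Corollaries: Linear Statistics

By Lemma 1, it suffices to compare $\mathbf P\boldsymbol\xi$ with its normal counterpart. For a set $A$, the relevant projection is $\mathbf P_A=\mathbf U^T\operatorname{diag}(1_A)\mathbf U$, and $\delta(\mathbf P_A)\le2|A|/n$.

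### A. The Two End Ordinates

Suppose that $\delta=\delta(\mathbf P)\le1/4$, and let $J=\{0,n\}$. Replace $\xi_0$ and $\xi_n$ by independent copies of $\xi_1$, and condition on the old and new values. The replacement adds to $\boldsymbol\xi$ a vector $\mathbf a$ supported on $J$.

The $J\times J$ block of $\mathbf P$ has operator norm at most $2\delta\le1/2$. There is therefore a vector $\mathbf z$ supported on $J$, with $\|\mathbf z\|\le2\|\mathbf a\|$, such that $\mathbf b=\mathbf a-(\mathbf I-\mathbf P)\mathbf z$ vanishes on $J$. Then $\mathbf{Pb}=\mathbf{Pa}$ and $\|\mathbf b\|\le\|\mathbf{Pz}\|\le C\sqrt\delta\|\mathbf a\|$.

The other coordinates have finite Fisher information, so translating them by $\mathbf b$ changes their law by at most $C\|\mathbf b\|$ in total variation. After averaging over $\mathbf a$, the replacement costs at most $C\sqrt\delta$. Hence (7) also holds for $\mathbf P\boldsymbol\xi$.

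### B. Evaluation of the Index

We claim that, for every $A$,

$$|\sigma(\mathbf P_A)-\Lambda(1_A)|\le C(|A|/n)^{1/2}.\tag{16}$$

Let $r\in\{3,4\}$. The norm of $T_r$ equals that of the array $\sum_j\prod_lU_{k_lj}$, indexed by $\mathbf k\in A^r$. Multiplying the terms $j=0,n$ by $w_j^{2-r}$ changes this norm by $O\{(|A|/n)^{r/2}\}$. By orthogonality of the Fourier basis, the modified entries are

$$\tfrac12(2n)^{1-r/2}\,\nu(\mathbf k)\prod_lw_{k_l},$$

where $\nu(\mathbf k)$ counts the choices of signs with $\pm k_1\pm\cdots\pm k_r\equiv0\pmod{2n}$.

Call $\mathbf k$ degenerate if it contains $0$ or $n$, or if two of its entries are equal or add up to $n$. There are $O(|A|^{r-2})$ degenerate tuples with $\nu>0$. For all other tuples $\nu\in\{0,2\}$, as one sees by subtracting two sign relations. The squared norm of the modified array is therefore

$$\tfrac12(2n)^{2-r}N_r(1_A)+O\{(|A|/n)^{r-2}\}.$$

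The constants $\kappa_3^2/24$ and $\kappa_4^2/192$ are those in (3), so (16) follows.

### C. Completion of the Proofs

For $|A|\le\lceil n^{4/5}\rceil$, Theorem 1 follows from (7) and (16). A larger set contains a subset $A'$ of size $\lceil n^{4/5}\rceil$. By (4), $\Lambda(1_A)\ge\Lambda(1_{A'})\to\infty$, and so $d(\hat{\mathbf c}_A)\ge d(\hat{\mathbf c}_{A'})\to1$. This proves Theorem 1.

For Corollary 1, note that $N_r(1_A)\le(2|A|)^{r-1}$.

1. For $A=\{1,\ldots,m\}$ with $3m<2n$, we have $N_3=3m(m-1)$. Larger $m$ are covered by monotonicity.
2. Such a block has $N_3=0$, while $N_4$ is of exact order $m^3$.
3. The negative statements follow from (4). For existence, take a uniformly random set of $m$ odd indices. It has $N_3=0$ and $EN_4\le C(m^4/n+m^2)$.

For Corollary 2, $\sigma(\mathbf P)\to0$ implies $\delta(\mathbf P)\to0$, and then (7) gives validity. Conversely, suppose that the model is valid. The variable $(\mathbf P\boldsymbol\xi)_j$ has bounded moments of every order, so its fourth cumulant tends to zero uniformly in $j$. Every $\xi_k$ has a positive fourth cumulant, so that of $(\mathbf P\boldsymbol\xi)_j$ is at least $cP_{jj}^4$. Hence $\delta(\mathbf P)\to0$, and (7) gives $\sigma(\mathbf P)\to0$. ∎

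## Appendix D
## Proof of Theorem 2: Validity After Thresholding

By Lemma 1 we may work with $\mathbf X=\mathbf U\boldsymbol\xi$. A quantity is called *negligible* if it is $O(n^{-a})$ for every $a$.

### A. Proof of Part (a)

We may assume that $\varepsilon\le1/8$. Put $\tau=n^{-\varepsilon/40}$. By (4), $\sum_k\rho_k\le Cn^{3/4}$.

*Step 1: Extracting a normal component.* Fix an integer $L\ge2$ with $\tau^{2L}\le n^{-2}$. If $p$ is the density of $\xi_j$, let

$$\tilde p=\sum_{l<L}\frac{(-\tau^2/2)^l}{l!}\,p^{(2l)}.$$

By Taylor's formula for the heat semigroup, the convolution of $\tilde p$ with $N(0,\tau^2)$ is within $C\tau^{2L}\int|p^{(2L)}|=O(n^{-2})$ of $p$ in $L^1$.

The function $\tilde p/p-1$ is $\tau^2$ times a polynomial in $Z_j$ with bounded degree and coefficients. For large $n$, it follows that $1/2\le\tilde p/p\le2$ on $\{Z_j\le\ln^2n\}$. The complement of this set has negligible mass under $(1+x^2)|\tilde p|$.

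Let $\eta_j$ be independent variables whose densities are $\tilde p$ restricted to this set and normalized. They have a uniformly bounded exponential moment. For $0<j<n$, their mean is $0$ and their variance is $1-\tau^2$, up to negligible errors.

Let $\eta_0',\ldots,\eta_n'$ be iid normal with the mean and variance of $\eta_1$, and let $\mathbf G$ be an independent standard normal vector. Since $\mathbf U$ is orthogonal, $\mathbf U\boldsymbol\eta+\tau\mathbf G$ is within $o(1)$ of $\mathbf X$ in total variation. Likewise, $\mathbf U\boldsymbol\eta'+\tau\mathbf G$ is within $o(1)$ of $N(\mathbf 0,\mathbf I)$.

Let $F$ be any function of the thresholded coordinates with $|F|\le1$, and put $\bar F(\mathbf x)=EF(\mathbf x+\tau\mathbf G)$. It suffices to show that, uniformly in $F$,

$$E\bar F(\mathbf U\boldsymbol\eta)-E\bar F(\mathbf U\boldsymbol\eta')\to0.\tag{17}$$

*Step 2: The derivatives involve few coordinates.* For an $r$-tuple $\mathbf k$,

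$$\partial_{\mathbf k}\bar F(\mathbf x)=\tau^{-r}E\{F(\mathbf x+\tau\mathbf G)H_{\mathbf k}(\mathbf G)\}.$$

By independence, each Hermite factor may be replaced by its conditional expectation given the corresponding thresholded coordinate. The new factors have mean zero and bounded $L^2$ norm.

If $|x_k|<\mu_k-\tau\ln n$, then coordinate $k$ survives with negligible probability, and its factor has negligible norm. Let $B$ be any set containing all the other indices, and let $T_B$ be the restriction of an array $T$ to $B^r$. For $r\le20$, Lemma 2 gives

$$|\langle T,\nabla^r\bar F(\mathbf x)\rangle|\le C\tau^{-r}\|T_B\|+Cn^{-10}\|T\|.\tag{18}$$

*Step 3: Counting these coordinates.* Independently for each $j$, let $\eta_j^t$ equal $\eta_j$ with probability $t$ and $\eta_j'$ otherwise. Put

$$\mathbf Y=\mathbf U\boldsymbol\eta^t,\qquad B=\{k:|Y_k|\ge\mu_k-2\tau\ln n\}.$$

Fix $r$ and distinct indices $k_1,\ldots,k_r$. The rows of $\mathbf U$ are orthonormal and its entries are $O(n^{-1/2})$. Expanding the cumulant generating functions of the $\eta_j^t$ therefore gives

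$$\ln E\exp\Big(\sum_lx_lY_{k_l}\Big)\le\frac12\sum_lx_l^2+o(1)\qquad\text{for }|x_l|\le\ln n.$$

By Chernoff's inequality,

$$P(|Y_{k_l}|\ge x_l\text{ for all }l)\le C_r\prod_le^{-x_l^2/2},\qquad 0\le x_l\le\ln n.\tag{19}$$

The same argument proves (19) for $\mathbf X$.

Since $\tau\ln^2n\to0$, the probability that $k_1,\ldots,k_r$ all belong to $B$ is at most $C_r\prod_l\rho_{k_l}$ plus a negligible term. For $r=3,4$, tuples with two entries equal up to sign contribute $O(|B|^{r-2})$ to $N_r(1_B)$. Consequently,

$$E|B|^r\le C_rn^{3r/4},\qquad E\Lambda^2(1_B)\le C\{\Lambda^2(\rho)+n^{-1/4}\}\le Cn^{-2\varepsilon}.\tag{20}$$

*Step 4: Interpolation.* Solving a triangular system gives bounded numbers $b_{j,r}$, depending on $t$, such that

$$Eg(\eta_j)-Eg(\eta_j')=\sum_{r=1}^{19}b_{j,r}\,Eg^{(r)}(\eta_j^t)$$

for all polynomials $g$ of degree at most $19$. For $0<j<n$, these numbers do not depend on $j$, and they vanish for $r=1,2$. For general smooth $g$, Taylor's formula bounds the error in this identity by $C\sup_{|x|\le\ln^2n}|g^{(20)}(x)|$ plus a negligible multiple of $\sup|g^{(20)}|$.

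Apply the identity in each coordinate, conditionally on the others. With $\mathbf U_j$ denoting the $j$th column of $\mathbf U$,

$$\frac d{dt}E\bar F(\mathbf Y)=\sum_{r=1}^{19}E\Big\langle\sum_jb_{j,r}\mathbf U_j^{\otimes r},\nabla^r\bar F(\mathbf Y)\Big\rangle+\text{remainder}.$$

For $r\ge3$, the restriction of $\sum_j\mathbf U_j^{\otimes r}$ to $B^r$ has squared norm $\sum_{j,k}(P_B)_{jk}^r\le C\sigma^2(\mathbf P_B)$. For every $r\le19$, the terms $j=0,n$ have restricted norm $O\{(|B|/n)^{1/2}\}$. By (16), (18) and (20), the sum over $r$ is $O(\tau^{-19}n^{-\varepsilon})=o(1)$.

For the remainder, we have $\max_j|\eta_j^t|\le\ln^2n$ outside an event of negligible probability. On that event, (18) bounds all the derivatives by a power of $n$. Off it, moving one $\eta_j^t$ within $[-\ln^2n,\ln^2n]$ changes each $Y_k$ by less than $\tau\ln n$, so (18) applies with the same $B$. The remainder is thus at most

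$$Cn\tau^{-20}E(|B|/n)^{10}+o(1)\le Cn^{1+\varepsilon/2-5/2}+o(1)=o(1).$$

All these bounds are uniform in $t$ and $F$. Integrating over $t$ proves (17).

### B. Proof of Part (b) for $\beta>2/3$

Write $\lambda=\sqrt{\beta\ln n}$. By the Wiener–Lévy theorem with weight $(1+|k|)^{1/2}$, the Fourier coefficients $c_l^\circ$ of $\ln\Phi$ satisfy $\sum_l|l|^{1/2}|c_l^\circ|<\infty$. Since $c_k=\sum_{l\equiv k\,(\mathrm{mod}\,2n)}c_l^\circ$,

$$\sum_{k=1}^nk^{1/2}|\theta_k|\le C\sqrt n,\qquad \max_{k\ge n/8}|\theta_k|\to0.\tag{21}$$

The set $A=\{k:|\theta_k|>1\}$ therefore has $O(n^{1/3})$ elements. Outside $A$, we have $\rho_k\le e^{-(\lambda-1)^2/2}\le n^{-1/3-\varepsilon}$ for some $\varepsilon\in(0,1/9)$ and all large $n$. Hence $\sum_k\rho_k\le Cn^{2/3-\varepsilon}$, and

$$N_r(\rho)\le C|A|^{r-1}+Cn^{-1/3-\varepsilon}\Big(\sum_k\rho_k\Big)^{r-1}.$$

This gives $N_3=O(n^{1-3\varepsilon})$ and $N_4=O(n^{5/3})$, so part (a) applies.

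### C. Proof of Part (b) for $\beta<2/3$

Lowering the threshold cannot decrease the distance, so we may take $\beta>0$. Put $\alpha=n^{-\beta/2}$. Fix a nonzero smooth function $h\ge0$ supported in $[1,2]$, and define

$$g(x)=h(x-\lambda)-h(-x-\lambda),\qquad V=\sum_{n/8<a\le n/4}\ \sum_{n/4<b\le3n/8}g(X_a)g(X_b)g(X_{a+b}).$$

By (21), $V$ is a function of the thresholded coefficients for large $n$. The indices $a$, $b$ and $a+b$ lie in disjoint ranges, and $g$ is odd. Under the normal model, $V$ therefore has mean zero and variance at most $Cn^2\alpha^3$. We now compute its mean and variance for $\mathbf X=\mathbf U\boldsymbol\xi$.

*Mean.* Any two or three distinct coordinates of $\mathbf X$ have means $O(n^{-1/2})$ and covariance matrix $\mathbf I+O(n^{-1})$. Their cumulants of order $l\ge3$ are $O(n^{1-l/2})$. Expand their characteristic function in cumulants for arguments of size at most $n^{1/100}$. The Fourier transform of $g$ decays faster than any power, uniformly in $\lambda$. Fourier inversion then gives the Edgeworth expansion

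$$E\prod_lg(X_{k_l})=\int\prod_l\{g(x_l)\phi(x_l)\}\Big\{1+\sum_{i=1}^{10}n^{-i/2}q_i(\mathbf x)\Big\}d\mathbf x+O(n^{-5}),$$

uniformly in the indices. The polynomials $q_i$ have bounded degrees and coefficients, so they are at most $n^{o(1)}$ on the support of the integrand. Both $\int|g|\phi$ and $\int xg\phi$ equal $\alpha n^{o(1)}$.

The polynomial $q_1$ combines Hermite products of degrees one and three. The only such product that is odd in every variable is $x_1x_2x_3$. Its coefficient in $n^{-1/2}q_1$ is the joint third cumulant. For $(X_a,X_b,X_{a+b})$, the calculation in Appendix C-B shows that this cumulant is $\kappa_3(2n)^{-1/2}+O(n^{-3/2})$. It follows that

$$|EV|=n^{3/2+o(1)}\alpha^3,\qquad |E\{g(X_k)g(X_l)\}|\le n^{-1+o(1)}\alpha^2\quad(k\ne l).\tag{22}$$

*Variance.* The Poincaré inequality is preserved by products and rotations, so $\mathbf X$ satisfies it with a constant independent of $n$. It implies [13] that, for each integer $r\ge1$,

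$$\|f-Ef\|_{L^{2r}}\le C_r\big\|\,\|\nabla f\|\,\big\|_{L^{2r}}.$$

Now $\partial V/\partial X_k=g'(X_k)Q_k$, where $Q_k$ is a sum of products $g(X_i)g(X_j)$ over at most $n$ disjoint pairs. The quantity $\|\nabla Q_k\|^2$ is at most $C$ times the number of these pairs with $|X_i|,|X_j|>\lambda$. By (19), the $r$th moment of that number is at most $C_r(1+n\alpha^2)^r$. Since $n\alpha^2\ge1$, this and (22) give $\|Q_k\|_{L^{2r}}^2\le C_rn\alpha^2$.

By the Poincaré and Hölder inequalities and (19),

$$\operatorname{Var}(V)\le C\sum_kE\{g'(X_k)^2Q_k^2\}\le C_rn^2\alpha^{3-1/r}.$$

Since $r$ is arbitrary, the variance is at most $n^{2+o(1)}\alpha^3$.

Under either law, the squared difference of the two means exceeds the variance by a factor of at least $n^{1-3\beta/2+o(1)}$, which tends to infinity. Chebyshev's inequality gives $d(\tilde{\mathbf c})\to1$. ∎
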